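# WINDOWED LAGUERRE AND HERMITE ESTIMATION OF A CONDITIONAL DENSITY: ORACLE INEQUALITY AND MINIMAX RATES FOR DIRECT OR NOISY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the conditional density of $Y$ given $X$ on a non-compact domain, when $Y$ is observed directly or with an additive noise of order $\alpha$. Comte and Lacour proved an oracle inequality for Laguerre and Hermite estimators in this problem. We prove a stronger one, which gives polynomially faster rates. There are two gains. The variance factor of Laguerre deconvolution is of order at most $m^{\alpha+1/2}$, instead of $m^{2\alpha+1}$ or $m^{2\alpha}$. In the direction of the covariate, about $t\sqrt m$ basis functions on a window of size $t$ do the work of $m$ functions. For a large class of unbounded designs, we obtain the minimax rate as an explicit function of the tail of $X$, logarithmic factors included. One estimator attains it without knowing the design, the smoothness or a bound on the target.

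**Key words and phrases.** Conditional density. Deconvolution. Hermite basis. Laguerre basis. Minimax rates. Model selection.

**AMS 2020 Classification.** 62G05, 62G07, 62C20.

## 1. Introduction

Let $\pi(x,\cdot)$ be the density of $Y$ given $X=x$. We want to recover $\pi$ from $n$ independent copies of $(X,Z)$, where $Z=Y+\varepsilon$ and the law of $\varepsilon$ is known. Direct observation is the case $\varepsilon=0$. Each of $X$ and $Y$ ranges over $\mathbb R$ or $\mathbb R_+$.

### 1.1. Bibliographical elements

On compact domains, adaptive anisotropic rates for direct data are due to Efromovich (2007) and Brunel et al. (2007). The non-compact and noisy problems were studied by Comte and Lacour (2021), hereafter [CL], building on Comte and Genon-Catalot (2020). They use products $S_{m_1}\otimes S_{m_2}$ of Laguerre or Hermite spaces. Their main result (Theorem 2 and Corollary 1) bounds the empirical risk of a data-driven estimator by

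$$C\inf_{\mathbf m}\{\text{squared bias}(\mathbf m)+V(\mathbf m)\}+C'/n .\tag{1}$$

The infimum runs over models whose Gram matrix satisfies a stability condition. For a noise of order $\alpha$, the term $nV(\mathbf m)$ is of order $m_1m_2^{2\alpha+1}$ in the Laguerre basis and $m_1m_2^{\alpha+1/2}$ in the Hermite basis. For smoothness $(s_1,s_2)$, the corresponding rates are

$$n^{-1/\left(1+\frac1{s_1}+\frac{2\alpha+1}{s_2}\right)}\ \text{ (Laguerre)},\qquad n^{-1/\left(1+\frac1{s_1}+\frac{\alpha+1/2}{s_2}\right)}\ \text{ (Hermite)},\tag{2}$$

provided the best model is stable. A lower bound is given in [CL] for direct data only, under a further condition on the Gram matrix.

### 1.2. The variance of Laguerre deconvolution

For a fixed model, [CL] lower the factor $m_2^{2\alpha+1}$ to $m_2^{2\alpha+1/2}$. Without a covariate, the best order we know of is $m^{2\alpha}$, obtained from a Frobenius norm; see Mabon (2017), Comte and Genon-Catalot (2018) and Dussap (2021).

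We prove the order $m^{\alpha+1/2}$, under the assumptions of [CL]. The functions used for deconvolution are large only near the origin, and a nonnegative noise of order $\alpha$ makes $Z$ unlikely to fall there. The closest earlier result is that of Comte, Duval and Sacko (2020), who found the order $m^{d+1/2}$ for the $d$-th derivative of a directly observed density.

### 1.3. The role of the design

The term $1/s_1$ in (2) can be improved too. We add to the collection the same spaces restricted to a window in $x$. Let $U=X$ for the Hermite basis in $x$, and $U=\sqrt{2X}$ for the Laguerre basis. We obtain the rate

$$\psi_n^2=\inf_{t\ge1}\Big\{\mathbb P(|U|>t)+\Big(\frac tn\Big)^{\rho}\Big\},\qquad \frac1\rho=1+\frac1{2s_1}+\frac{\alpha+1/2}{s_2},\tag{3}$$

and we prove that it is minimax. For example, take a Gamma design, an exponential noise and $s_1=s_2=2$. Then (2) gives $n^{-1/3}$, while the minimax rate is $n^{-1/2}(\log n)^{1/4}$.

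Regression with an unbounded design was studied by Kohler et al. (2009). Recently, Nguyen et al. (2026) proved an upper bound analogous to (3) for Sobolev regression functions of order at most one and designs with exponential tails. They leave open whether their logarithmic factor is necessary. Their model and classes differ from ours.

### 1.4. Borrowed tools

A window can only decrease the smallest eigenvalue of the Gram matrix, so we need an estimator whose risk bound does not involve it. We use the predictor of Vovk (2001) and Azoury and Warmuth (2001), with a leave-one-out analysis in the manner of Forster and Warmuth (2002). Yang et al. (2023) apply the latter approach to series estimation. Selection is by a penalized hold-out, a standard device (Massart, 2007).

The lower bound uses the van Trees inequality (Gill and Levit, 1995) and perturbations in $y$ of the kind used by Fan (1991). Our perturbations in $x$ play the role of the needlets of Petrushev and Xu (2008).

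### 1.5. Content of the paper

Section 2 sets the framework. Section 3 treats a fixed model and its variance. Section 4 contains the approximation result for windows and the lower bound. The main result, Theorem 2, is in Section 5. Section 6 discusses its limits, and Section 7 contains the proofs.

## 2. Model and assumptions

### 2.1. Notation

The covariate has an unknown density $f$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(dy)$, and

$$\|T\|_f^2=\int\|T(x,\cdot)\|^2f(x)\,dx,\qquad \|T\|_n^2=\frac1n\sum_{i=1}^n\|T(X_i,\cdot)\|^2 .$$

For a function of $x$ alone, $\|h\|_f^2=\mathbb Eh^2(X)$. Constants hidden in $\lesssim$ and $\asymp$ never depend on $n$, on the model or on the particular $\pi$.

### 2.2. Bases and regularity classes

In each direction, $(\varphi_j)_{j\geq0}$ is either the Hermite basis $(h_j)$ of $\mathbb L^2(\mathbb R)$ or the Laguerre basis $\ell_j(x)=\sqrt2L_j(2x)e^{-x}$ of $\mathbb L^2(\mathbb R_+)$. The two directions may use different bases. Let $S_m=\operatorname{span}(\varphi_0,\dots,\varphi_{m-1})$, and let $P_m$ be the orthogonal projection on $S_m$ in the variable $y$.

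In the $x$-direction, put $u=u(x)=x$ (Hermite) or $u=\sqrt{2x}$ (Laguerre). Then $S_m$ consists of the functions $p(u)e^{-u^2/2}$, where $p$ is a polynomial of degree less than $m$ (Hermite) or an even polynomial of degree less than $2m$ (Laguerre). Let $g$ be the density of $U=u(X)$, and let $\bar F(t)=\mathbb P(|U|>t)$.

For $s_1,s_2,R>0$ and $B\ge1$, let $\mathcal W=\mathcal W^f_{\mathbf s}(R,B)$ be the set of conditional densities $\pi\le B$ such that

$$\inf_{T\in S_{m_1}\otimes S_{m_2}}\|\pi-T\|_f^2\le R\,(m_1^{-s_1}+m_2^{-s_2})\qquad\text{for all }m_1,m_2\ge1 .$$

This is the class (19) of [CL], with the boundedness assumed in their Theorem 2. Note that $\pi\le B$ implies $\|\pi(x,\cdot)\|^2\le B$.

### 2.3. Direct and noisy cases

The noise is independent of $(X,Y)$, and $f_\varepsilon^*(\xi)=\mathbb Ee^{i\xi\varepsilon}$. We consider three cases.

**(D)** $\varepsilon=0$ and $\alpha=0$, with either basis in $y$.

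**(L)** $Y,\varepsilon\ge0$, with the Laguerre basis in $y$. For an integer $\alpha\ge1$, the density $f_\varepsilon$ has integrable derivatives up to order $\alpha$ on $\mathbb R_+$. Moreover $f_\varepsilon^{(j)}(0)=0$ for $j\le\alpha-2$, $f_\varepsilon^{(\alpha-1)}(0)\ne0$, and $\mathbb Ee^{-s\varepsilon}\neq0$ for $\operatorname{Re}s\ge0$.

**(H)** The basis in $y$ is the Hermite basis, and $|f_\varepsilon^*(\xi)|\gtrsim(1+|\xi|)^{-\alpha}$ for some $\alpha>0$.

Case (L) corresponds to Assumptions A3 and A4 of [CL], since integrability of $f_\varepsilon$ and $f_\varepsilon^{(\alpha)}$ implies that of the intermediate derivatives. Case (H) contains their ordinary smooth case.

In each case there are known bounded functions $v_j$ such that

$$\mathbb E\,v_j(y+\varepsilon)=\varphi_j(y)\quad\text{for all }y\text{ in the domain}.\tag{4}$$

In case (D), $v_j=\varphi_j$. In case (L), the map $h\mapsto\mathbb Eh(\cdot+\varepsilon)$ is triangular on each $S_m$, with diagonal $\mathbb Ee^{-\varepsilon}>0$, and $v_j\in S_{j+1}$ is the preimage of $\ell_j$. In case (H), $v_j$ has Fourier transform $h_j^*(\xi)/f_\varepsilon^*(-\xi)$, where $h^*(\xi)=\int e^{i\xi y}h(y)dy$. These are the functions used in [CL]. Define

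$$w_k(z)=\sum_{j<k}v_j(z)\varphi_j\in S_k,\qquad \sigma^2(k)=\operatorname*{ess\,sup}_x\ \mathbb E\big[\|w_k(Z)\|^2\mid X=x\big].$$

By (4), $\mathbb E[w_k(Z)\mid X]=P_k\pi(X,\cdot)$.

## 3. Estimation on a fixed model

### 3.1. Definition of the estimators

A model is a triple $\mu=(m_1,m_2,t)$, with $t\in[1,\infty]$. Its space and squared bias are

$$S_\mu=\{T(x,y)\mathbf 1_{|u(x)|\le t}:\ T\in S_{m_1}\otimes S_{m_2}\},\qquad b(\mu)=\inf_{T\in S_\mu}\|\pi-T\|_f^2 .$$

The models of [CL] have $t=\infty$.

Let $n\ge2$, $N=\lfloor n/2\rfloor$ and $\phi(x)=\mathbf 1_{|u(x)|\le t}(\varphi_j(x))_{j<m_1}$. With $^+$ denoting the pseudo-inverse, set

$$\hat\pi_\mu(x,\cdot)=\sum_{i=1}^N\phi(x)^\top\Big(\phi(x)\phi(x)^\top+\sum_{l=1}^N\phi(X_l)\phi(X_l)^\top\Big)^{+}\phi(X_i)\ w_{m_2}(Z_i).$$

This is least squares, with the evaluation point added to the Gram matrix.

### 3.2. Bound on the integrated risk

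**Proposition 1.** *For every design and every model,*
$$\mathbb E\|\hat\pi_\mu-\pi\|_f^2\le2b(\mu)+4\,\frac{m_1\sigma^2(m_2)}n .$$

**Proposition 2.** *Assume $\pi\le B$. In each of the cases (D), (L) and (H), there is a constant $C$, depending only on the noise, such that for all $k\geq 1$,*

$$\sigma^2(k)\le CB\,k^{\alpha+1/2}.\tag{5}$$

*Let $\omega(k)=k^{\alpha+1/2}$ for the Laguerre basis in $y$, and $\omega(k)=k^{\alpha+1/4}$ for the Hermite basis. Then, with $c_0=CB$, for all $z$ and all $h\in\mathbb L^2(dy)$,*

$$\|w_k(z)\|\le c_0\,\omega(k),\qquad \mathbb E[\langle h,w_k(Z)\rangle^2\mid X]\le c_0\,\omega(k)\|h\|^2.\tag{6}$$

**Remark.** Bound (5) also applies without a covariate. The usual Laguerre deconvolution estimator is $n^{-1}\sum_iw_m(Z_i)$. For bounded densities with squared bias $O(m^{-s})$, it therefore attains the rate $n^{-s/(s+\alpha+1/2)}$. This improves on $n^{-s/(s+2\alpha)}$ for every $\alpha\ge1$.

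## 4. Windows, rates and lower bound

### 4.1. Approximation on a window

The next assumption says that the tails of $U$ are no lighter than those of some Gaussian law. It allows $f$ to vanish on a bounded set.

**Assumption B1.** *There are $a,A>0$ and $u_0\ge1$ such that $g(u)\ge ae^{-Au^2}$ for all $u$ in the domain with $|u|\ge u_0$.*

**Proposition 3.** *Under B1 there is a constant $C_2\geq1$, depending only on $a,A,u_0$, with the following property. For all $\pi\in\mathcal W$, all integers $m,m_2,t\ge1$ and every integer $d\ge C_2t\sqrt m$,*

$$b(d,m_2,t)\le B\bar F(t)+2R(m^{-s_1}+m_2^{-s_2})+2^{1-d}B .$$

Thus the squared bias $m^{-s_1}$ is reached in dimension of order $t\sqrt m$, at the cost of the mass outside the window. Balancing it with the variance $t\sqrt m\,m_2^{\alpha+1/2}/n$ leads to (3).

### 4.2. Lower bound

**Assumption B2.** *The function $g(u)$, and in the Hermite case also $g(-u)$, is nonincreasing for large $u$. Moreover $\bar F(t)=O(t^{-2s_1})$.*

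**Assumption B3.** *The function $f^*_\varepsilon$ is smooth, and $|(f_\varepsilon^*)^{(j)}(\xi)|\le C_j(1+|\xi|)^{-\alpha}$ for every $j\ge0$.*

Assumption B3 holds in case (D), and for Gamma and Laplace noises.

**Theorem 1.** *Consider case (D), (L) or (H), and assume B1, B2 and B3. There are $R_0,B_0,c>0$ such that, for $R\ge R_0$, $B\ge B_0$ and $n$ large enough,*

$$\inf_{\hat\pi}\ \sup_{\pi\in\mathcal W^f_{\mathbf s}(R,B)}\mathbb E\|\hat\pi-\pi\|_f^2\ge c\,\psi_n^2 .$$

*The infimum is over all estimators, including those that use $f$.*

The tail condition in B2 is imposed by the class itself.

**Proposition 4.** *Assume B1. The condition $\bar F(t)=O(t^{-2s_1})$ holds if and only if, for some $R$ and $B$, the class $\mathcal W^f_{\mathbf s}(R,B)$ contains a $\pi$ with $\inf_x\|\pi(x,\cdot)\|>0$.*

So when this condition fails, the class contains no location model $\pi(x,y)=p(y-r(x))$, and in particular no independent pair $(X,Y)$.

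## 5. Adaptive estimator

### 5.1. Collection of models and selection rule

The collection is deterministic and does not involve the design:

$$\mathcal M_n=\big\{(m_1,m_2,t):\ 1\le m_1\le n,\ \ 1\le m_2\le n^2,\ \ t\in\{1,\dots,m_1\}\cup\{\infty\}\big\}.$$

With $\omega$ as in Proposition 2, put

$$D_\mu=m_1+\omega(m_2)\log^2\big(e\,\omega(m_2)\big).$$

For each $x$, let $\bar\pi_\mu(x,\cdot)$ be the projection of $\hat\pi_\mu(x,\cdot)$ on the ball $\{h:\|h\|^2\le\log(eD_\mu)\}$. Our estimator is $\tilde\pi=\bar\pi_{\hat\mu}$, where $\hat\mu$ minimizes over $\mathcal M_n$ the criterion

$$\frac1{n-N}\sum_{i=N+1}^n\Big\{\|\bar\pi_\mu(X_i,\cdot)\|^2-2\langle\bar\pi_\mu(X_i,\cdot),w_{m_2}(Z_i)\rangle\Big\}+\frac{D_\mu}n .$$

It depends only on the data, the bases and the law of the noise.

### 5.2. Main result

**Theorem 2.** *Consider case (D), (L) or (H), and let $n\ge2$.*

*(i) For every design and every $\pi\le B$,*

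$$\mathbb E\|\tilde\pi-\pi\|_f^2\le\min_{\mu\in\mathcal M_n}\Big\{6\,b(\mu)+12\,\frac{m_1\sigma^2(m_2)}n+4\,\frac{D_\mu}n\Big\}+\frac{C'}n ,\tag{7}$$

*where $\sigma^2(m_2)\le CBm_2^{\alpha+1/2}$, and $C'$ depends only on $B$ and the noise.*

*(ii) For every design and all $\mathbf s,R,B$,*
$$\sup_{\pi\in\mathcal W}\mathbb E\|\tilde\pi-\pi\|_f^2\lesssim n^{-1/\left(1+\frac1{s_1}+\frac{\alpha+1/2}{s_2}\right)},$$
*with a constant that does not depend on the design.*

*(iii) Under B1, for all $\mathbf s,R,B$,*
$$\sup_{\pi\in\mathcal W}\mathbb E\|\tilde\pi-\pi\|_f^2\lesssim\psi_n^2 .$$

Together with Theorem 1, this gives the minimax rate.

**Corollary 1.** *Under the assumptions of Theorem 1, the minimax risk over $\mathcal W$ is of order $\psi_n^2$, and $\tilde\pi$ attains it.*

The following designs satisfy B1 and B2. The rates are computed from (3).

| Basis in $x$ | Law of $X$ | Minimax rate |
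|---|---|---|
| Hermite | Gaussian | $(\sqrt{\log n}/n)^\rho$ |
| Hermite | Laplace or logistic | $(\log n/n)^\rho$ |
| Hermite | Student, $q\ge2s_1$ degrees of freedom | $n^{-1/(1/\rho+1/q)}$ |
| Laguerre | Gamma | $(\sqrt{\log n}/n)^\rho$ |
| Laguerre | Pareto, index $q\ge s_1$ | $n^{-1/(1/\rho+1/(2q))}$ |

The boundary values of $q$ show that (ii) is the best bound valid for all designs.

**Comments.**

1. Take $t=\infty$ in (7). Then $b(\mu)$ is at most the squared bias in (1), and the stability condition has disappeared. In the Hermite basis, $m_1\sigma^2(m_2)+D_\mu\lesssim m_1m_2^{\alpha+1/2}$. In the Laguerre basis,
$$m_1\sigma^2(m_2)+D_\mu\lesssim\big(m_1+\log^2(em_2)\big)\,m_2^{\alpha+1/2},$$
which is smaller than $m_1m_2^{2\alpha+1}$ by a power of $m_2$. So the right-hand side of (7) is at most a constant times (1) in all three cases.

2. Inequality (1) is for the empirical norm, and (7) transfers to that norm. For $n\geq3$, redefine the estimator at each $X_i$ as the one computed without observation $i$. The $X_i$ are almost surely distinct, and this change does not affect $\|\cdot\|_f$. The expected $\|\cdot\|_n^2$-loss is then exactly the left-hand side of (7) at sample size $n-1$.

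3. Suppose that B1 holds and $\mathbb E|U|^q<\infty$ for some $q>2s_1$. Then (iii) is faster than both rates in (2) by a power of $n$, even for direct data. In particular, the lower bound in Theorem 1 of [CL] cannot extend to the classes $\mathcal W$ with such designs.

## 6. Concluding remarks

The proof of (7) uses only (4) and (6), for a known nondecreasing sequence $\omega(k)\ge k^{1/4}$. It therefore applies to any noise for which the $v_j$ are bounded and square integrable, without the summability conditions of [CL]. One can take $c_0=B$ and

$$\omega(k)=k^{1/4}+\sup_z\|w_k(z)\|+\sup_{\|h\|=1}\int\langle h,w_k(z)\rangle^2dz .$$

For supersmooth noise, however, we do not improve on the logarithmic rates of [CL]. Our bounds are averaged over the design, whereas [CL] also give a conditional version. The constant $C'$ is not optimized and grows quickly with $B$. Finally, for designs that violate B1 we prove (i) and (ii), but no matching lower bound.

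## 7. Proofs

### 7.1. Proof of Proposition 1

Consider the first $N+1$ observations. Let $H$ be the orthogonal projector of $\mathbb R^{N+1}$ on the column space of the matrix with rows $\phi(X_i)^\top$. Put $W_i=w_{m_2}(Z_i)$, $r_i=P_{m_2}\pi(X_i,\cdot)$ and $\sigma^2=\sigma^2(m_2)$.

The estimator computed from the $N$ observations other than $i$, evaluated at $X_i$, is $\sum_{j\ne i}H_{ij}W_j$. By exchangeability,

$$\mathbb E\|\hat\pi_\mu-P_{m_2}\pi\|_f^2=\frac1{N+1}\sum_i\mathbb E\Big\|(Hr-r)_i-H_{ii}r_i+\sum_{j\ne i}H_{ij}(W_j-r_j)\Big\|^2 .$$

Given the design, the $W_j-r_j$ are independent and centered, with second moment at most $\sigma^2$. Also $\|r_i\|^2\le\sigma^2$ by Jensen's inequality, and $\sum_{j\ne i}H_{ij}^2=H_{ii}-H_{ii}^2$. The conditional expectation of the $i$-th term is thus at most

$$2\|(Hr-r)_i\|^2+2H_{ii}^2\sigma^2+(H_{ii}-H_{ii}^2)\sigma^2\le2\|(Hr-r)_i\|^2+2H_{ii}\sigma^2 .$$

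Now $\sum_iH_{ii}\le m_1$. For every $T\in S_\mu$ we also have $\sum_i\|(Hr-r)_i\|^2\le\sum_i\|T(X_i,\cdot)-r_i\|^2$. Hence

$$\mathbb E\|\hat\pi_\mu-P_{m_2}\pi\|_f^2\le2\|T-P_{m_2}\pi\|_f^2+\frac{2m_1\sigma^2}{N+1}.$$

Add $\|\pi-P_{m_2}\pi\|_f^2$, and conclude by Pythagoras' theorem and $N+1\ge n/2$. □

### 7.2. Proof of Proposition 2

**Lemma 1.** *For every integer $d\ge0$, all $k\ge1$ and all $z>0$,*
$$\sum_{j<k}\big(\ell_j^{(d)}(z)\big)^2\le C_d\min\{k^{2d+1},(k/z)^{d+1/2}\}.$$

*Proof.* The generating function of the Laguerre polynomials gives, for $|w|<1$,

$$\sum_{j\ge0}\ell_j(z)w^j=\frac{\sqrt2}{1-w}e^{-z\zeta},\qquad\zeta=\frac{1+w}{1-w}.$$

Differentiate $d$ times in $z$, and take $w=re^{i\theta}$ with $r^2=1-1/(2k)$ and $|\theta|\le\pi$. Then $r^{2j}\ge1/2$ for $j<k$, and

$$|\zeta|\le\frac2{|1-w|},\qquad2\operatorname{Re}\zeta=\frac1{k|1-w|^2},\qquad|1-w|\asymp\frac1k+|\theta| .$$

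By Parseval's identity, the sum in the lemma is at most a constant times

$$\int_{1/k}^\infty v^{-2d-2}e^{-cz/(kv^2)}dv .$$

Dropping the exponential gives the first bound. Integrating over $(0,\infty)$ and rescaling $v$ by $\sqrt{z/k}$ gives the second. □

**Laguerre basis.** Let $\mathsf L$ denote the Laplace transform. In case (L), integration by parts gives, for $\operatorname{Re}s\geq0$,

$$(1+s)^\alpha\,\mathbb Ee^{-s\varepsilon}=f_\varepsilon^{(\alpha-1)}(0)+\mathsf L\Big[\sum_{d\le\alpha}\binom\alpha df_\varepsilon^{(d)}\Big](s).$$

The left-hand side does not vanish, and the function in brackets is integrable. By the Paley–Wiener theorem (see the Appendix), there is a finite signed measure $\nu$ on $\mathbb R_+$ such that

$$(1+s)^\alpha\,\mathbb Ee^{-s\varepsilon}\ \mathsf L\nu(s)=1 .$$

In case (D) this holds with $\nu=\delta_0$.

Set $Mh(z)=\int\big((1-\partial)^\alpha h\big)(z+v)\,\nu(dv)$. The last display says that $\mathbb E\,Mh(y+\varepsilon)=h(y)$ for $h(y)=e^{-sy}$, $s>0$. Differentiating in $s$ at $s=1$ extends this identity to every $S_k$. Since $M$ preserves $S_k$, we get $v_j=M\ell_j$.

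The bounds of Lemma 1 are nonincreasing in $z$, and $\nu$ is carried by $\mathbb R_+$. Minkowski's inequality therefore gives

$$\|w_k(z)\|^2=\sum_{j<k}v_j^2(z)\lesssim\min\big\{k^{2\alpha+1},\ k^{\alpha+1/2}(1+z^{-\alpha-1/2})\big\}.\tag{8}$$

Next, $\mathbb P(\varepsilon\le z)\lesssim z^\alpha$. This is trivial in case (D). In case (L) it follows from Taylor's formula, because $f_\varepsilon^{(\alpha-1)}$ is bounded. As $Y$ and $\varepsilon$ are nonnegative,

$$\mathbb P(Z\le z\mid X)\le\mathbb P(Y\le z\mid X)\,\mathbb P(\varepsilon\le z)\lesssim Bz^{\alpha+1}.$$

Consequently

$$\mathbb E[Z^{-\alpha-1/2}\mid X]\lesssim1+B\int_1^\infty v^{-(\alpha+1)/(\alpha+1/2)}dv\lesssim B .$$

With (8), this proves (5). The first part of (6) is contained in (8). The second follows from (5) by the Cauchy–Schwarz inequality.

**Hermite basis.** The order (5) is known here ([CL]; Sacko, 2020). We include a short proof. It suffices to consider $h\in S_k$ with $\|h\|=1$. The function $v_h(z)=\langle h,w_k(z)\rangle$ has Fourier transform $h^*/f_\varepsilon^*(-\cdot)$, and $h^*$ lies in the complex span of $h_0,\dots,h_{k-1}$.

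Fix an integer $r>\alpha+1/2$. The recurrence $\xi h_j=\sqrt{(j+1)/2}\,h_{j+1}+\sqrt{j/2}\,h_{j-1}$ gives $\int|h^*|^2(1+\xi^2/k)^rd\xi\lesssim1$. By the Cauchy–Schwarz inequality and Plancherel's identity,

$$\|v_h\|_\infty^2\lesssim\int\frac{(1+\xi^2)^\alpha}{(1+\xi^2/k)^r}d\xi\lesssim k^{\alpha+1/2},\qquad\|v_h\|^2\lesssim\sup_\xi\frac{(1+\xi^2)^\alpha}{(1+\xi^2/k)^r}\le k^\alpha .$$

The first bound gives $\|w_k(z)\|^2\lesssim k^{\alpha+1/2}$, hence (5) and the first part of (6). The second gives the rest of (6), since the conditional density of $Z$ is at most $B$. □

### 7.3. Proof of Proposition 3

**Lemma 2.** *Under B1 there is $C_1\ge1$ such that, for all $m\geq1$, all $h=p(u)e^{-u^2/2}\in S_m$ and all $r\ge1$,*
$$\sup_{u\in\mathbb C,\ |u|\le r}|p(u)|\le e^{C_1r\sqrt m}\,\|h\|_f .$$

*Proof.* Write $p(u)=Q_0(u^2)+uQ_1(u^2)$, with $\deg Q_i<m$ and $Q_1=0$ in the Laguerre case. Apply B1. In the Hermite case the cross terms then cancel by symmetry. Since $u_0\ge1$,

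$$\|h\|_f^2\ge a\int_{u_0}^\infty(Q_0^2+Q_1^2)(u^2)\,e^{-(A+1)u^2}du\ge\frac a2\int_{u_0^2}^\infty(Q_0^2+Q_1^2)(v)\,e^{-(A+2)v}dv .$$

Expand $Q_i(v)=\sum_{j<m}c_{ij}L_j\big((A+2)(v-u_0^2)\big)$. By orthogonality, $\sum_{i,j}c_{ij}^2\lesssim\|h\|_f^2$. For complex $z$,

$$|L_j(z)|\le\sum_{l\ge0}\frac{(j|z|)^l}{(l!)^2}\le e^{2\sqrt{j|z|}}.$$

Hence $|p(u)|\le Cr\sqrt m\,e^{Cr\sqrt m}\|h\|_f$ for $|u|\le r$. The prefactor is absorbed in the exponential. □

For $h=p(u)e^{-u^2/2}\in S_m$, let $\Gamma h$ be obtained by keeping the monomials of $p$ of degree less than $d$. This preserves evenness, so $\Gamma h\in S_d$ for both bases. Take $C_2=2+6C_1$. Cauchy's estimates on the circle $|u|=2t$ and Lemma 2 give

$$\sup_{x:\,|u(x)|\le t}|h-\Gamma h|\le2^{1-d}e^{2C_1t\sqrt m}\|h\|_f\le2^{-d/2}\|h\|_f .$$

Let $T=\sum_{k<m_2}T_k\otimes\varphi_k$ be the projection of $\pi$ on $S_m\otimes S_{m_2}$ for $\|\cdot\|_f$. Then $\sum_k\|T_k\|_f^2\le\|\pi\|_f^2\le B$. The function $T'=\mathbf 1_{|u|\le t}\sum_k\Gamma T_k\otimes\varphi_k$ belongs to $S_{(d,m_2,t)}$. Splitting the integral at $|u|=t$,

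$$\|\pi-T'\|_f^2\le B\bar F(t)+2\|\pi-T\|_f^2+2^{1-d}B.\qquad\square$$

### 7.4. Proof of Proposition 4

**The tail condition is necessary.** Suppose that $\pi\in\mathcal W$ and $\|\pi(x,\cdot)\|\ge c>0$ for all $x$. Let $T$ be the projection used above. For $|u(x)|\ge4C_1\sqrt m$, Lemma 2 gives $\|T(x,\cdot)\|\le\sqrt B\,e^{-u^2/4}$, which is at most $c/2$ when $m$ is large. Letting $m_2\to\infty$, we get

$$\frac{c^2}4\,\bar F(4C_1\sqrt m)\le Rm^{-s_1}.$$

Hence $\bar F(t)=O(t^{-2s_1})$.

**The tail condition is sufficient.** The objects defined here are used again in Section 7.5. Let

$$E_l(u)=e^{-u^2/2}\sum_{j\le l}\frac{(u^2/2)^j}{j!}\in S_{2l+1}.$$

This is $\mathbb P(\mathcal N\le l)$ for a Poisson variable $\mathcal N$ with mean $u^2/2$. Markov's inequality for $2^{-\mathcal N}$ and $2^{\mathcal N}$ gives

$$0\le E_l(u)\le\min(1,2^le^{-u^2/4}),\qquad1-E_l(u)\le(\sqrt e/2)^l\ \text{ if }u^2\le l.\tag{9}$$

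Thus $\|1-E_l\|_f^2\le(e/4)^l+\bar F(\sqrt l)\lesssim(1+l)^{-s_1}$.

In the $y$-direction, let $\mathcal LG=-G''+y^2G$ (Hermite) or $\mathcal LG=-(yG')'+yG$ (Laguerre). In both cases $\mathcal L\varphi_j=(2j+1)\varphi_j$. Fix an integer $r\ge\max(1,\alpha,s_2/2)$. Let $G$ be smooth with bounded derivatives, and suppose that $G,\mathcal L^rG\in\mathbb L^2$. Integration by parts gives $\langle\mathcal L^rG,\varphi_j\rangle=(2j+1)^r\langle G,\varphi_j\rangle$; in the Laguerre case the factor $y$ cancels the boundary terms. Hence

$$\|G-P_lG\|^2\le l^{-2r}\|\mathcal L^rG\|^2.\tag{10}$$

Let $p_0$ be the probability density proportional to $(1+y^2)^{-r-1}$ on the domain of $Y$. Then $\mathcal L^rp_0$ is bounded and $O(y^{-2})$ at infinity, so (10) applies. Taking $T=E_l\otimes P_{l_2}p_0$ with $l=\lfloor(l_1-1)/2\rfloor$, we get

$$\inf_{T\in S_{l_1}\otimes S_{l_2}}\|1\otimes p_0-T\|_f^2\lesssim l_1^{-s_1}+l_2^{-s_2}.\tag{11}$$

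So $\pi(x,y)=p_0(y)$ belongs to $\mathcal W$ for $R$ and $B$ large enough. □

### 7.5. Proof of Theorem 1

The perturbations in $x$ have to be placed where $f$ is small, so an approximation bound in $\mathbb L^2(dx)$ would be too weak. We build them inside the spaces $S_m$.

#### 7.5.1. Localized elements of $S_m$

**Lemma 3.** *Let $\beta\ge2$ be an even integer. There are $c,C>0$, depending only on $\beta$, such that the following holds for all $m\ge1$ and $u_*\in[0,\sqrt m]$. With $m'=2m(\beta+1)+1$, there is $\lambda\in S_{m'}$ satisfying, as a function of $u$,*
$$0\le\lambda(u)\le C(1+\sqrt m\,|u-u_*|)^{-\beta}\quad\text{on the domain},$$
$$\lambda(u)\ge c\quad\text{if }u\in[0,\sqrt m]\text{ and }|u-u_*|\le m^{-1/2}.$$

*Proof.* Let $Q$ be the polynomial of degree $2m$ given on $[-1,1]$ by

$$Q(v)=\frac{\sin((2m+1)\arcsin v)}{(2m+1)v}.$$

Its numerator is, up to sign, the Chebyshev polynomial of degree $2m+1$. Therefore:

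- $|Q(v)|\le\min\{1,((2m+1)|v|)^{-1}\}$ for $|v|\le1$;
- $Q(v)\ge1/2$ for $|v|\le1/(2m+1)$;
- $|Q(v)|\le(2|v|)^{2m+1}\le e^{3mv^2}$ for $|v|\ge1$.

Put $M=4\sqrt{3\beta+2}$, $v=(u-u_*)/(M\sqrt m)$ and $\lambda(u)=E_m(u)Q(v)^\beta$. Note that $\sqrt m|u-u_*|=Mm|v|$. The lower bound, and the upper bound for $|v|\le1$, follow from (9) and the first two properties.

If $|v|>1$, then $|u|\ge M\sqrt m|v|/2$, and (9) gives

$$\lambda(u)\le2^m\exp\big(-M^2mv^2/16+3\beta mv^2\big)\le e^{-mv^2}\lesssim(1+Mm|v|)^{-\beta}.$$

This settles the Hermite case. In the Laguerre case use $\lambda(u)+\lambda(-u)$, and note that $u+u_*\ge|u-u_*|$ for $u\ge0$. □

#### 7.5.2. Perturbations in $x$

Increase $u_0$ so that the monotonicity in B2 holds on $[u_0,\infty)$. Define $t$ and $\eta$ by

$$\eta=\bar F(t)=(t/n)^\rho .$$

Since $\bar F$ is continuous and positive, they exist, and $t\to\infty$, $\eta\to0$ as $n\to\infty$. We take $n$ large throughout. In particular $t\ge2u_0$ and $\psi_n^2\le2\eta$. After a reflection in the Hermite case, we may assume $\mathbb P(U>t)\ge\eta/2$.

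Let $m=\lceil C_3\eta^{-1/s_1}\rceil$. By B2, we can choose the constant $C_3$ so that $\bar F(\sqrt m/2)\le\eta/4$. For $j\ge0$ put

$$u_j=u_0+\frac j{\sqrt m},\qquad q_j=\mathbb P(u_j\le U<u_{j+1}),\qquad\tau=\frac\eta{t\sqrt m}.$$

The sequence $(q_j)$ is nonincreasing. The set $J_0=\{j:u_{j+1}\le\sqrt m\}$ has at most $m$ elements. We claim that

$$\eta/4\le\sum_{j\in J_0}\min(q_j,\tau)\le3\eta.\tag{12}$$

For the upper bound, the sum is at most $\tau(t\sqrt m+1)+\bar F(t)$.

For the lower bound, first note that $\int_{u_0}^\infty\min(g,\eta/t)\ge\eta/2$. Indeed, if $g(t)\ge\eta/t$ we integrate over $[u_0,t]$, and otherwise over $[t,\infty)$. The part of this integral beyond $\sqrt m/2$ is at most $\eta/4$. The remaining part is at most the sum in (12).

Let $k_0=\lceil m^{1/4}\rceil$. We keep the cells near which $g$ does not drop quickly:

$$J=\{j\in J_0:\ j\ge k_0,\ \ q_j\ge\eta/m^2,\ \ q_{j-k_0}\le2q_j\}.$$

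Indices with $q_j<\eta/m^2$ contribute at most $\eta/m$ to (12). In each residue class modulo $k_0$, at most $\log_2(m^2/\eta)$ indices satisfy both $q_j\ge\eta/m^2$ and $q_{j-k_0}>2q_j$. So there are $O(m^{1/4}\log m)$ other discarded indices, and each contributes at most $\tau\le\eta/\sqrt m$. With $a_j^2=\min(1,\tau/q_j)$, we conclude that

$$\sum_{j\in J}a_j^2q_j\asymp\eta,\qquad a_j^2q_j\le\tau,\qquad 0<a_j\le1.\tag{13}$$

Fix an even $\beta\ge4(s_1+2)$, and let $\lambda_j$ be given by Lemma 3 with $u_*=u_j$. Then $\sum_{j\in J}\lambda_j\lesssim1$ everywhere, and $\|\lambda_j\|_f^2\gtrsim q_j$.

For $j\in J$ we have $q_i\le2q_j$ for all $i\ge j-k_0$. Also $\lambda_j\lesssim k_0^{-\beta}$ to the left of $u_{j-k_0}$. Hence

$$\mathbb E\lambda_j(U)\lesssim q_j+m^{-s_1-2}\lesssim q_j+\eta/m^2\lesssim q_j .$$

Since $(\sum_jc_j\lambda_j)^2\le(\sum_j\lambda_j)(\sum_jc_j^2\lambda_j)$, it follows that, for all real $c_j$,

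$$\Big\|\sum_{j\in J}c_j\lambda_j\Big\|_f^2\lesssim\sum_{j\in J}c_j^2q_j.\tag{14}$$

#### 7.5.3. Perturbations in $y$

Let $r$ and $p_0$ be as in Section 7.4. Take a nonzero $\zeta\in C_c^\infty(0,1)$, and put

$$K=\lceil\eta^{-1/(2s_2)}\rceil,\qquad\chi_k(y)=\zeta^{(r)}\big(K(y-1)-k\big),\quad0\le k<K .$$

The $\chi_k$ have integral zero and disjoint supports in $[1,2]$. Any $G=\sum_kc_k\chi_k$ satisfies $\|G\|^2\asymp K^{-1}\sum_kc_k^2$ and $\|\mathcal L^rG\|\lesssim K^{2r}\|G\|$. By (10),

$$\|G-P_lG\|^2\lesssim\min\{1,(K^2/l)^{2r}\}\|G\|^2\le(K^2/l)^{s_2}\|G\|^2.\tag{15}$$

Extend functions by zero outside their domain, and write $G^\varepsilon(z)=\mathbb EG(z-\varepsilon)$. We claim that

$$\int\frac{(G^\varepsilon)^2}{p_0^\varepsilon}\lesssim K^{-2\alpha-1}\sum_kc_k^2.\tag{16}$$

First, $p_0^\varepsilon(z)\gtrsim(1+z^2)^{-r-1}$ on the support of $G^\varepsilon$. For the Hermite basis, restrict $\varepsilon$ to a bounded set of positive probability. For the Laguerre basis, that support lies in $[1,\infty)$, where $p_0^\varepsilon\ge\mathbb P(\varepsilon\le1)\,p_0$, and $\mathbb P(\varepsilon\le1)>0$.

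By Plancherel's identity, Leibniz's rule and B3, the left-hand side of (16) is thus at most a constant times

$$\sum_{j\le r+1}\int\big|(G^*f_\varepsilon^*)^{(j)}\big|^2\lesssim\sum_{j\le r+1}\|y^jG\|_{H^{-\alpha}}^2\lesssim\|G\|_{H^{-\alpha}}^2 .$$

Here $H^{-\alpha}$ is the usual Sobolev space on $\mathbb R$. The last step holds because $G$ is supported in $[1,2]$ and multiplication by a $C_c^\infty$ function is bounded on $H^{-\alpha}$.

Finally, $G$ is the $r$-th derivative of a function of norm $\lesssim K^{-r}\|G\|$, so $\|G\|_{H^{-r}}\lesssim K^{-r}\|G\|$. Since $0\le\alpha\le r$, Hölder's inequality gives $\|G\|_{H^{-\alpha}}\lesssim K^{-\alpha}\|G\|$. This proves (16).

#### 7.5.4. The family of conditional densities

For $\theta=(\theta_{jk})\in[-1,1]^{J\times\{0,\dots,K-1\}}$, let

$$\pi_\theta(x,y)=p_0(y)+\Delta_\theta(x,y),\qquad\Delta_\theta(x,y)=\kappa\sum_{j,k}\theta_{jk}\,a_j\lambda_j(u(x))\,\chi_k(y).$$

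We have $|\Delta_\theta|\lesssim\kappa\mathbf 1_{[1,2]}(y)$. Fix $\kappa\in(0,1]$, independent of $n$, so that $|\Delta_\theta|\le p_0/2$. Then $\pi_\theta$ is a conditional density bounded by $B_0=\max(1,2p_0(0))$.

By (13) and (14), $\|\Delta_\theta\|_f^2\lesssim\eta$. Consider the squared distance from $\Delta_\theta$ to $S_{l_1}\otimes S_{l_2}$.

- If $l_1<m'$, it is at most $\|\Delta_\theta\|_f^2\lesssim\eta\lesssim l_1^{-s_1}$.
- If $l_1\ge m'$, then $P_{l_2}\Delta_\theta\in S_{l_1}\otimes S_{l_2}$. By (15), the squared distance is $\lesssim\eta K^{2s_2}l_2^{-s_2}\lesssim l_2^{-s_2}$.

Together with (11), this shows that every $\pi_\theta$ lies in $\mathcal W^f_{\mathbf s}(R_0,B_0)$, with $R_0$ independent of $n$.

#### 7.5.5. The Bayes risk

The conditional density of $Z$ under $\pi_\theta$ is affine in $\theta$ and lies between $p_0^\varepsilon/2$ and $3p_0^\varepsilon/2$. Let $I_n(\theta)$ be the Fisher information matrix of the sample. By (16), (14) and (13), for every vector $\mathbf c=(c_{jk})$,

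$$\mathbf c^\top I_n(\theta)\mathbf c\lesssim nK^{-2\alpha-1}\sum_k\Big\|\sum_jc_{jk}a_j\lambda_j\Big\|_f^2\lesssim n\tau K^{-2\alpha-1}|\mathbf c|^2\lesssim\frac nt\,\eta^{1/\rho}|\mathbf c|^2=|\mathbf c|^2 .$$

Give the $\theta_{jk}$ independent priors with density $\frac{15}{16}(1-v^2)^2$ on $[-1,1]$. This density has Fisher information $10$. Let $\mathcal S$ be the gradient in $\theta$ of the joint log-density of $\theta$ and the sample. Then

$$\mathbb E(\mathbf c\cdot\mathcal S)^2=10|\mathbf c|^2+\mathbb E\,\mathbf c^\top I_n(\theta)\mathbf c\lesssim|\mathbf c|^2 .$$

For any square integrable statistic $V$, integration by parts in $\theta$ gives $\mathbb E[(V-\mathbf c\cdot\theta)(\mathbf c\cdot\mathcal S)]=|\mathbf c|^2$. The Cauchy–Schwarz inequality yields the van Trees bound

$$\mathbb E(V-\mathbf c\cdot\theta)^2\gtrsim|\mathbf c|^2 ,$$

which is trivial if $V$ is not square integrable.

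Apply it at each $(x,y)$, with $V=\hat\pi(x,y)-p_0(y)$ and $c_{jk}=\kappa a_j\lambda_j(u(x))\chi_k(y)$. Integrating against $f(x)\,dx\,dy$,

$$\mathbb E\|\hat\pi-\pi_\theta\|_f^2\gtrsim\kappa^2\sum_{j\in J}a_j^2\|\lambda_j\|_f^2\sum_k\|\chi_k\|^2\gtrsim\sum_{j\in J}a_j^2q_j\gtrsim\eta\ge\psi_n^2/2 .$$

The maximal risk is at least this Bayes risk. □

### 7.6. Proof of Theorem 2

#### 7.6.1. Proof of (i)

Condition on the first $N$ observations. Let $\mathbb P_n$ denote the empirical mean over the remaining ones. Put $L_\mu=\|\bar\pi_\mu-\pi\|_f^2$, and fix $\mu_0=(m_1^0,m_2^0,t^0)\in\mathcal M_n$. For $\mu\in\mathcal M_n$, write

$$k=m_2\vee m_2^0,\qquad D=D_\mu\vee D_{\mu_0},\qquad\Lambda=\log(eD),\qquad\delta=\bar\pi_{\mu_0}-\bar\pi_\mu .$$

The difference of the two contrasts at $(X,Z)$ is

$$\xi_\mu=\|\bar\pi_{\mu_0}(X,\cdot)\|^2-\|\bar\pi_\mu(X,\cdot)\|^2-2\langle\delta(X,\cdot),w_k(Z)\rangle .$$

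By (4), $\mathbb E\xi_\mu=L_{\mu_0}-L_\mu$. Both estimators have norm at most $\sqrt\Lambda$ at every $x$, so (6) gives

$$|\xi_\mu|\le\Lambda+4c_0\sqrt\Lambda\,\omega(k),\qquad\mathbb E\xi_\mu^2\le8\big(\Lambda+c_0\omega(k)\big)\|\delta\|_f^2 .$$

We have $\omega(k)\log^2(e\omega(k))\le D$. Separating the cases $\omega(k)\ge\sqrt D$ and $\omega(k)<\sqrt D$ gives $\omega(k)\le CD/\Lambda^2$, with $C$ numerical. Hence

$$|\xi_\mu|\le M,\qquad\mathbb E\xi_\mu^2\le M\|\delta\|_f^2,\qquad\text{where }M=C(1+c_0)D\Lambda^{-3/2}.$$

Use Bernstein's inequality, the bound $\sqrt{2ab}\le a/4+2b$ and $n-N\ge n/2$. For every $v>0$,

$$\mathbb P\Big(\mathbb P_n\xi_\mu-\mathbb E\xi_\mu-\tfrac14\|\delta\|_f^2>\frac{6Mv}n\Big)\le e^{-v}.$$

Let $\mathcal R_\mu=\big(\mathbb P_n\xi_\mu-\mathbb E\xi_\mu-\frac14\|\delta\|_f^2-D/n\big)_+$. Integrating the tail,

$$\mathbb E\mathcal R_\mu\le\frac{6M}n\exp\Big(-\frac{\Lambda^{3/2}}{6C(1+c_0)}\Big)\le\frac{C(c_0)}{nD^{11}}\le\frac{C(c_0)}{n\,m_1^3m_2^2},$$

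because $D\ge m_1$ and $D\ge m_2^{1/4}$. There are $m_1+1$ windows for each pair $(m_1,m_2)$. So $\mathcal R=\sum_\mu\mathcal R_\mu$ satisfies $\mathbb E\mathcal R\le C(c_0)/n$.

By definition of $\hat\mu$, we have $-\mathbb P_n\xi_{\hat\mu}\le(D_{\mu_0}-D_{\hat\mu})/n$. Also $\|\delta\|_f^2\le2L_\mu+2L_{\mu_0}$ and $D\le D_\mu+D_{\mu_0}$. Therefore

$$L_{\hat\mu}-L_{\mu_0}\le\tfrac12(L_{\hat\mu}+L_{\mu_0})+2D_{\mu_0}/n+\mathcal R .$$

Rearranging and taking the full expectation,

$$\mathbb EL_{\hat\mu}\le3\,\mathbb EL_{\mu_0}+4D_{\mu_0}/n+C(c_0)/n.\tag{17}$$

Suppose first that $\log(eD_{\mu_0})\ge B$. Then every $\pi(x,\cdot)$ lies in the ball on which we project, so $L_{\mu_0}\le\|\hat\pi_{\mu_0}-\pi\|_f^2$. Proposition 1 and (17) give the bound in (7) at $\mu_0$.

Otherwise $D_{\mu_0}<e^B$. Then $m_1^0<e^B$ and $\omega(m_2^0)<e^B$, and (6) gives $\sigma^2(m_2^0)\le c_0^2e^{2B}$. There are two subcases.

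- If $n\ge\lceil e^B\rceil$, apply the previous case to $(\lceil e^B\rceil,m_2^0,t^0)\in\mathcal M_n$. Its squared bias is at most $b(\mu_0)$, and its other terms are at most $C(B,c_0)/n$.
- If $n<\lceil e^B\rceil$, use $L_{\mu_0}\le4B\le C(B)/n$ in (17).

This proves (7). The bound on $\sigma^2$ is (5).

#### 7.6.2. Proof of (ii) and (iii)

By (7) at $\mu=(1,1,\infty)$, the risk is bounded by a constant, uniformly over $\mathcal W$ and the design. To prove a bound of order $\eta$, we may therefore assume that $\eta$ is smaller than any fixed constant. Put

$$m=\lceil\eta^{-1/s_1}\rceil,\qquad m_2=\lceil\eta^{-1/s_2}\rceil .$$

Then $\log^2(e\omega(m_2))\lesssim\sqrt m$. So for every model with this $m_2$ and with $m_1\ge\sqrt m$,

$$m_1\sigma^2(m_2)+D_\mu\lesssim m_1m_2^{\alpha+1/2}.\tag{18}$$

For (ii), let $\eta$ be the stated rate and take $\mu=(m,m_2,\infty)$. Then $b(\mu)\le2R\eta$ and $m\,m_2^{\alpha+1/2}\lesssim n\eta$. For small $\eta$, the latter bound implies $m\le n$ and $m_2\le n^2$, so $\mu\in\mathcal M_n$. We conclude by (7) and (18).

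For (iii), fix $t\ge1$ and let $\eta=(t/n)^\rho$. Take $\mu=(d,m_2,\lceil t\rceil)$ with $d=\big\lceil C_2\lceil t\rceil\sqrt m\big\rceil$. Then $d\ge\lceil t\rceil\vee\sqrt m$, and

$$d\,m_2^{\alpha+1/2}\lesssim t\,\eta^{1-1/\rho}=n\eta .$$

So again $\mu\in\mathcal M_n$ for small $\eta$. Since $2^{-d}\le2^{-\sqrt m}\lesssim\eta$, Proposition 3 gives $b(\mu)\lesssim\bar F(t)+\eta$. By (7) and (18),

$$\mathbb E\|\tilde\pi-\pi\|_f^2\lesssim\bar F(t)+(t/n)^\rho,$$

with a constant independent of $t$. It remains to take the infimum over $t\geq1$. □

## Appendix

**Paley–Wiener theorem** (Gripenberg et al., 1990, Chapter 2, Theorem 4.1). *Let $h\in\mathbb L^1(\mathbb R_+)$ be real, with $1+\mathsf Lh(s)\ne0$ for $\operatorname{Re}s\ge0$. Then there is a real $\tilde h\in\mathbb L^1(\mathbb R_+)$ such that $(1+\mathsf Lh)(1+\mathsf L\tilde h)=1$ on that half-plane.*

**Bernstein's inequality** (Massart, 2007, Section 2.2). *Let $\xi_1,\dots,\xi_l$ be i.i.d., with $|\xi_1|\le M$ and $\mathbb E\xi_1^2\le V$. For $v>0$, with probability at least $1-e^{-v}$,*
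$$\frac1l\sum_{i=1}^l\xi_i-\mathbb E\xi_1\le\sqrt{\frac{2Vv}l}+\frac{2Mv}{3l}.$$

## References

Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Mach. Learn.*, 43.

Brunel, E., Comte, F. and Lacour, C. (2007). Adaptive estimation of the conditional density in presence of censoring. *Sankhyā*, 69.

Comte, F., Duval, C. and Sacko, O. (2020). Optimal adaptive estimation on $\mathbb R$ or $\mathbb R^+$ of the derivatives of a density. *Math. Methods Statist.*, 29. hal-02296067.

Comte, F. and Genon-Catalot, V. (2018). Laguerre and Hermite bases for inverse problems. *J. Korean Statist. Soc.*, 47.

Comte, F. and Genon-Catalot, V. (2020). Regression function estimation as a partly inverse problem. *Ann. Inst. Statist. Math.*, 72.

[CL] Comte, F. and Lacour, C. (2021). Non compact estimation of the conditional density from direct or noisy data. hal-03276251. Statement numbers refer to this preprint.

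Dussap, F. (2021). Anisotropic multivariate deconvolution using projection on the Laguerre basis. *J. Statist. Plann. Inference*, 215.

Efromovich, S. (2007). Conditional density estimation in a regression setting. *Ann. Statist.*, 35.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19.

Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.*, 64.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Gripenberg, G., Londen, S.-O. and Staffans, O. (1990). *Volterra Integral and Functional Equations*. Cambridge University Press.

Kohler, M., Krzyżak, A. and Walk, H. (2009). Optimal global rates of convergence for nonparametric regression with unbounded data. *J. Statist. Plann. Inference*, 139.

Mabon, G. (2017). Adaptive deconvolution on the non-negative real line. *Scand. J. Stat.*, 44.

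Massart, P. (2007). *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896, Springer.

Nguyen, H. D., Westerhout, J., Nguyen, T. and Guo, X. (2026). Whole-space approximation and regression with ReLU networks. arXiv:2612.13351.

Petrushev, P. and Xu, Y. (2008). Decomposition of spaces of distributions induced by Hermite expansions. *J. Fourier Anal. Appl.*, 14.

Sacko, O. (2020). Hermite density deconvolution. *ALEA Lat. Am. J. Probab. Math. Stat.*, 17.

Vovk, V. (2001). Competitive on-line statistics. *Internat. Statist. Rev.*, 69.

Yang, Y., Kuchibhotla, A. K. and Tchetgen Tchetgen, E. (2023). Forster–Warmuth counterfactual regression: a unified learning approach. arXiv:2307.16798.
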